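# A Two-Point Formula for Learning Curves and Their Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds in learning theory draw on the metric structure of the class, on localization and on averaging. We determine the best that any combination of these can achieve, for least squares prediction of noisy labels under a known input distribution. For every prior, the Bayes learning curve agrees with a curve computed from pairwise distances by matrix scaling. The comparison costs a universal factor in the sample size and no constant factor in the risk.

We then show that expected risk bounds hold with high probability. In any model with bounded likelihood ratios, and for any bounded, Lipschitz and strongly convex loss, every algorithm can be replaced by one that uses 16 times more data. With probability $1-\beta$, its risk exceeds the expected risk of the original by $O(\log(2/\beta)/n)$.

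Together, these results describe all attainable least squares bounds, in expectation and in deviation, through the sign of one quadratic form.

**Keywords:** statistical learning theory, PAC-Bayes theorems, learning curves, deviation bounds

## 1. Introduction

Audibert and Bousquet (2007) set out to merge the known improvements of the union bound into a single inequality. They identified three effects: the metric structure of the class, captured by generic chaining; the variance, captured by localization; and averaging, captured by PAC-Bayesian bounds. Their program raises the question of where such improvements end. Which risk bounds can be satisfied by some algorithm?

There are two obstacles to an answer. The first is that the risk includes the approximation error, which may be much larger than the estimation error. A description of attainable risks up to a factor of two can therefore miss all that is learned from the data. Constant factors can be tolerated only in the sample size.

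The second is that the algorithms which profit most from averaging may have poor deviations (Audibert, 2007). Their excess risk over a reference class takes both signs, so its expectation does not control its upper tail.

We overcome both obstacles for the square loss when the input distribution is known. The second is overcome for more general losses and models.

Section 2 fixes the notation and reviews earlier bounds. Section 3 states the results, and Section 4 relates them to the three effects. The main proofs are in the appendix.

## 2. A Survey of Previous Results

### 2.1 Notation

**Samples and Estimators.** All spaces are standard Borel, and $\mathcal Z=\mathcal X\times\mathcal Y$. An estimator on $n$ observations is a measurable map $\hat g:\mathcal Z^n\times\mathcal X\to[-1;1]$. It need not belong to any given class.

**Divergences.** We write $\mu r$ for the integral of $r$ under $\mu$, $K$ for the Kullback-Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For a random element of a Hilbert space, $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. The letters $c$ and $C$ denote positive universal constants.

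### 2.2 The Setting for Risk Bounds

Fix an arbitrary distribution $P_X$ on $\mathcal X$, known to the learner, and let $\|\cdot\|$ be the norm of $L_2(P_X)$. Let $\mathcal B$ be the set of measurable functions with values in $[-1/2;1/2]$.

For $f\in\mathcal B$, let $P_f$ be the distribution under which $X\sim P_X$, $Y\in\{-1;+1\}$ and $\mathbb E[Y|X]=f(X)$. The excess square loss of a prediction function $g$ is $\|g-f\|^2$. An output in $[-1;1]$ can be randomly rounded to a sign without changing its mean, so our upper bounds also cover such outputs.

A *risk bound* on $\mathcal F\subset\mathcal B$ is a function $r$ for which some estimator satisfies
$$\forall f\in\mathcal F,\qquad \mathbb E_f\|\hat g-f\|^2\le r(f).\tag{1}$$
Minimax bounds, adaptive bounds and oracle inequalities all have this form.

A *prior* is a finitely supported probability measure $\mu$ on $\mathcal B$. Let $U\sim\mu$, and let $S_n$ be an i.i.d. sample of size $n$ from $P_U$. The *learning curve* of $\mu$ is its Bayes risk
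$$B_\mu(n):=\mathbb E\operatorname{Var}(U|S_n).$$

### 2.3 Previous Risk Bounds

The first three bounds below do not require knowledge of $P_X$.

**Supremum bounds.** With probability at least $1-\beta$, empirical risk minimization over $\mathcal G\subset\mathcal B$ satisfies
$$\|\hat g-f\|^2\le\inf_{g\in\mathcal G}\|g-f\|^2+C\operatorname{Rad}_n(\mathcal G)+C\sqrt{\frac{\log(2/\beta)}n}.\tag{2}$$
Here $\operatorname{Rad}_n$ is the Rademacher average, which generic chaining controls (Talagrand, 2005). Audibert and Bousquet (2007) make the chaining bound sensitive to the variance and to the randomization of the estimator. Rakhlin et al. (2017) improve (2) by aggregating local minimizers.

**Averaging.** For a prior $\pi$, the progressive mixture rule (see Catoni, 2004) satisfies
$$\mathbb E_f\|\hat g-f\|^2\le\inf_\rho\Big\{\rho\|g-f\|^2+\frac{K(\rho,\pi)}{cn}\Big\}.\tag{3}$$

**Localization.** Building on Catoni's localized priors, Mourtada et al. (2023) obtain, with probability at least $1-\beta$,
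$$\|\hat g-f\|^2\le\frac{\pi\big[\|g-f\|^2e^{-cn\|g-f\|^2}\big]}{\pi\big[e^{-cn\|g-f\|^2}\big]}+\frac{C\log(3/\beta)}n.\tag{4}$$

**Learning curves.** Ratios like the one in (4) appear as approximations in the statistical mechanics of learning (Seung et al., 1992). General two-sided results have mostly concerned integrals of the curve. Haussler and Opper (1997) bound the cumulative risk using pairwise distances. Zadik (2026) relates the integrated Bayes risk in Gaussian noise to the self-couplings used by Liu (2025), and deduces the majorizing measure theorem. The preprint arXiv:2612.49174 compares such integrals sharply with the cost of transport to a Gaussian measure.

**Confidence.** The classical way to raise the confidence is to train $\log(1/\beta)$ copies of an algorithm and validate them. This multiplies the sample size by $\log(1/\beta)$, and its use of Markov's inequality loses the leading constant. Optimal deviations are known through specific constructions, for finite dictionaries (Audibert, 2007) and for bounds derived from online regret (van der Hoeven et al., 2023).

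**Summary.** To our knowledge, earlier work neither locates an arbitrary learning curve without a constant factor in the risk, nor converts an arbitrary expected risk bound into a deviation bound with an additive term of order $\log(1/\beta)/n$.

## 3. Main Results

Let $\mu$ be a prior and $\lambda>0$. There are unique positive weights $a(u)$ on the support of $\mu$ such that
$$\Pi_\lambda(u,v):=a(u)\,a(v)\,e^{-\lambda\|u-v\|^2}$$
has both marginals equal to $\mu$. This is the matrix scaling of Sinkhorn (1964); see Section A.1.1.

**Definition 1** *The two-point curve of $\mu$ is*
$$D_\mu(\lambda):=\frac12\sum_{u,v}\|u-v\|^2\,\Pi_\lambda(u,v).$$
*A function $r:\mathcal F\to\mathbb R$ satisfies the two-point condition at level $\lambda$ if, for all finitely supported $a:\mathcal F\to[0;\infty)$,*
$$\sum_{u,v}a(u)a(v)\,e^{-\lambda\|u-v\|^2}\big(r(u)+r(v)-\|u-v\|^2\big)\ge0.\tag{5}$$

**Theorem 2 (Learning curves)** *For every prior $\mu$, every $n\ge1$ and every $0<\lambda\le n/128$,*
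$$D_\mu(n)\le B_\mu(n)\le\frac{D_\mu(\lambda)}{1-e^{-n/6}}.$$

The next result holds in a wider setting. Call a set $\mathcal P$ of distributions on $\mathcal Z$ *$b$-regular* if its members have densities with values in $[1/b;b]$ with respect to one probability measure $P_0$. The input distribution may vary within $\mathcal P$.

Consider a measurable loss $L:[-1;1]\times\mathcal Y\to[0;1]$ that is $1$-Lipschitz in its first argument and satisfies, for some $\alpha>0$,
$$L\Big(\frac{t+t'}2,y\Big)\le\frac{L(t,y)+L(t',y)}2-\alpha(t-t')^2.\tag{6}$$
Write $R_P(g)=\int L(g(x),y)\,dP(x,y)$.

**Theorem 3 (Deviations)** *Let $\mathcal P$ be $b$-regular, let $\hat g$ be any estimator on $n\ge1$ observations, and let $N\ge16n$. There is an estimator $\tilde g$ on $N$ observations such that, for every $P\in\mathcal P$ and $0<\beta<1$, with $P^N$-probability at least $1-\beta$,*
$$R_P(\tilde g)\le\mathbb E_{P^n}R_P(\hat g)+\frac{32\,b^2\log(2/\beta)}{\alpha N}.$$

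Returning to the setting of Section 2.2, we obtain the announced description.

**Theorem 4 (All risk bounds)** *Let $\mathcal F\subset\mathcal B$ and $r:\mathcal F\to\mathbb R$ be arbitrary.*

*(i) If an estimator on $n$ observations satisfies (1), then $r$ satisfies (5) at level $n$.*

*(ii) If $r$ satisfies (5) at level $\lambda$ and $n\ge128\lambda$, then some estimator on $n$ observations satisfies (1) with $r/(1-e^{-n/6})$ in place of $r$.*

*(iii) If $r$ satisfies (5) at level $\lambda\ge1$ and $n\ge10^4\lambda$, then some estimator on $n$ observations satisfies, for every $f\in\mathcal F$ and $0<\beta<1$, with probability at least $1-\beta$,*
$$\|\hat g-f\|^2\le r(f)+\frac{10^4\log(2/\beta)}n.$$

**Remark 1** *Integrating the tail in (iii) gives (1) with $r+C/n$. Up to this term and a constant factor in the sample size, validity in expectation, validity in deviation and condition (5) are therefore equivalent.*

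**Remark 2** *For weights on two points at distance $d$, condition (5) says that $r\geq0$ and*
$$2\sqrt{r(u)r(v)}\ge e^{-\lambda d^2}\big(d^2-r(u)-r(v)\big),$$
*an inequality of Le Cam's type. By (ii), allowing more points yields every lower bound for this problem, up to the stated factors.*

**Remark 3** *Regularity cannot be omitted from Theorem 3; see Section B.3.*

## 4. Discussion

By Theorem 4(i), every valid bound, including (2), (3) and (4) once integrated, is a solution of (5). We now show what the results add to each of the three effects.

### 4.1 Supremum Bounds

An optimal union bound need not give an optimal risk bound.

**Corollary 5** *Let $\mathcal G$ be a nonempty set of functions of norm at most $\delta$ in an $m$-dimensional subspace $H$ of $L_2(P_X)$. Then*
$$r(f)=\inf_{g\in\mathcal G}\|g-f\|^2+2\,\delta^{4/3}(m/\lambda)^{1/3}$$
*satisfies (5) on $\mathcal B$ at level $\lambda$.*

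**Proof** By (7) below, it suffices to show that $D_\mu(\lambda)\le\mu r$ for every prior. Let $U_H$ be the projection of $U$ on $H$, and put $\sigma^2=\mathbb E\|U_H\|^2$ and $v=m/(2\lambda)$.

By Lemma 8, $D_\mu(\lambda)$ is at most the risk of any estimator of $U$ in Gaussian noise of variance $1/(2\lambda)$ per coordinate. Projecting on $H$ and multiplying by $\sigma^2/(\sigma^2+v)$ gives
$$D_\mu(\lambda)\le\mathbb E\|U-U_H\|^2+\frac{\sigma^2v}{\sigma^2+v}.$$
By Minkowski's inequality,
$$\mathbb E\inf_{g\in\mathcal G}\|g-U\|^2\ge\mathbb E\|U-U_H\|^2+(\sigma-\delta)_+^2.$$
The difference of the right-hand sides is at most $\min\{v,\ 2\sigma\delta-\sigma^4/(\sigma^2+v)\}$. If $\sigma^2\le v$, this is at most $2\sigma\delta-\sigma^4/(2v)\le\frac32\delta^{4/3}v^{1/3}$. Otherwise it is at most $\min\{v,2\delta^2\}\le2\delta^{4/3}v^{1/3}$. ■

For the functions equal to $\pm\delta$ on each of $m\le n$ cells of equal mass, the Rademacher average has order $\delta\sqrt{m/n}$. The remainder above, with $\lambda=cn$, is much smaller when $\delta^2\ll m/n$. The gain comes from shrinkage, as in James and Stein (1961), and Theorem 4(iii) makes it hold with high probability.

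### 4.2 Localized Bounds

Let $\mu$ be uniform on a finite set on which a group of isometries acts transitively. The weights $a(u)$ are then constant, so for any $f$ in this set
$$D_\mu(\lambda)=\frac12\cdot\frac{\mu\big[\|g-f\|^2e^{-\lambda\|g-f\|^2}\big]}{\mu\big[e^{-\lambda\|g-f\|^2}\big]}.$$
This is one half of the ratio in (4), and Theorem 2 shows that one half is the right constant.

The distinction matters. At $\lambda=0$ the ratio is twice the risk of the prior mean, so (4) certifies no learning until the ratio has been halved. Theorem 2 also describes this early part of the curve.

### 4.3 Averaging

The PAC-Bayesian bound (3) admits a negative correction that depends on the geometry of the prior.

**Corollary 6** *For every prior $\pi$, the function*
$$r(f)=\inf_\rho\Big\{\rho\|g-f\|^2+\frac{K(\rho,\pi)}\lambda\Big\}+\frac{\log\mathcal E}{2\lambda},\qquad \mathcal E:=\sum_{g,g'}\pi(g)\pi(g')e^{-\lambda\|g-g'\|^2}\le1,$$
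*satisfies (5) on $\mathcal B$ at level $\lambda$.*

**Proof** By duality, the infimum equals $-\lambda^{-1}\log\psi_\pi(f)$, where $\psi_\pi(f)=\pi e^{-\lambda\|g-f\|^2}$. Let $\mu$ be a prior, with $a$, $\psi$ and $\Phi$ as in Section A.1.1. Jensen's inequality, followed by the Cauchy-Schwarz inequality for the positive definite Gaussian kernel, gives
$$\mu\log(\psi_\pi/\psi)\le\log\sum_ua(u)\psi_\pi(u)\le\tfrac12\log\mathcal E.$$
Hence $\mu r\ge-\lambda^{-1}\mu\log\psi=\Phi(\lambda)/(2\lambda)\ge D_\mu(\lambda)$. ■

### 4.4 Randomized Classifiers

A function $g$ with values in $[-1;1]$ defines a randomized classifier with error $\operatorname{err}_P(g)=\mathbb E_P[1-Yg(X)]/2$. Any classification algorithm can be given upper deviations of the order that Hoeffding's inequality gives for a single function.

**Corollary 7** *Let $\mathcal Y=\{-1;+1\}$, let $\mathcal P,\hat g,n,N$ be as in Theorem 3, and let $0<\beta<1$. There is an estimator $\tilde g$ on $N$ observations such that, for every $P\in\mathcal P$, with probability at least $1-\beta$,*
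$$\operatorname{err}_P(\tilde g)\le\mathbb E_{P^n}\operatorname{err}_P(\hat g)+46\,b\sqrt{\frac{\log(2/\beta)}N}.$$

**Proof** Put $\varepsilon=b\sqrt{128\log(2/\beta)/N}$. We may assume $\varepsilon\le1$. The loss $(1-\varepsilon)(1-ty)/2+\varepsilon t^2/2$ meets our assumptions with $\alpha=\varepsilon/8$, and is within $\varepsilon$ of $(1-ty)/2$. Theorem 3 gives the remainder $2\varepsilon+256b^2\log(2/\beta)/(\varepsilon N)=4\varepsilon$. ■

## 5. Conclusion and Perspectives

For least squares prediction with noisy labels and a known input distribution, pairwise distances determine all learning curves and all attainable risk bounds, up to a constant factor in the sample size. These bounds also hold with exponential confidence.

Several limitations remain. The estimators come from a minimax argument, and we give no efficient construction. The bounds depend on the unknown distribution, so they are not empirical certificates. Finally, we do not know an analogue of Theorem 2 for the classification loss or for an unknown input distribution.

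## Appendix A. Proof of Our Main Results

For Theorem 2, we replace the sample by a Gaussian observation. We then bound an entropic transport cost from below at one level and from above at another. The two bounds contain the same information term, which cancels when they are subtracted.

For Theorem 3, PAC-Bayesian duality turns deviations into expectations under a perturbed distribution of the sample. We exchange the perturbed observations one by one for those of an unperturbed virtual sample. After averaging, the errors of these exchanges telescope.

### A.1 Proof of Theorem 2

Fix $\mu$ and drop it from the notation. Identify a finite-dimensional subspace containing its support with $\mathbb R^d$. With $\xi$ an independent standard Gaussian vector, put
$$W_t=U+\xi/\sqrt t,\qquad G(t)=\mathbb E\operatorname{Var}(U|W_t),\qquad J(t)=I(U;W_t).$$
The value $t=0$ means that nothing is observed. Two observations with independent noises and parameters $t,t'$ are equivalent to one with parameter $t+t'$. In particular $G$ is nonincreasing. We recall in Section B.1 that $J(t)=\frac12\int_0^tG$.

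#### A.1.1 The Entropic Cost

The function
$$a\mapsto\frac12\sum_{u,v} a(u)a(v)e^{-\lambda\|u-v\|^2}-\mu\log a$$
is strictly convex on the open positive orthant, and tends to infinity at the boundary and at infinity. Its unique critical point is the solution of
$$\mu(u)=a(u)\psi(u),\qquad\psi(u):=\sum_va(v)e^{-\lambda\|u-v\|^2}.$$
This proves the existence and uniqueness of $\Pi_\lambda$.

Conversely, every nonzero $a\ge0$ is, after multiplication by a constant, the weight vector of some prior $\mu$. The sum in (5) then equals $2(\mu r-D_\mu(\lambda))$. Therefore
$$(5)\iff\mu r\ge D_\mu(\lambda)\ \text{ for all priors }\mu\text{ on }\mathcal F.\tag{7}$$

If $(U,V)$ has any distribution $Q$ with both marginals $\mu$, then
$$\lambda\mathbb E\|U-V\|^2+I(U;V)=K(Q,\Pi_\lambda)-2\mu\log\psi.$$
Hence
$$\Phi(\lambda):=\min_Q\big\{\lambda\mathbb E\|U-V\|^2+I(U;V)\big\}=-2\mu\log\psi,\tag{8}$$
and the minimum is attained at $\Pi_\lambda$. Using $\Pi_\lambda$ as a competitor at level $s>\lambda$ gives
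$$\Phi(s)-\Phi(\lambda)\le2(s-\lambda)D(\lambda).\tag{9}$$

**Lemma 8** $D(\lambda)\le G(2\lambda)$.

**Proof** We use the midpoint of the Schrödinger bridge associated with $\Pi_\lambda$ (see Léonard, 2014). Let $(U,V)\sim\Pi_\lambda$ be independent of $\xi$, and put $T=(W_{2\lambda}+V)/2$. By the parallelogram identity, the density of $(U,V,T)$ is proportional to
$$a(u)a(v)e^{-\lambda\|u-v\|^2-\lambda\|2t-u-v\|^2}=a(u)e^{-2\lambda\|u-t\|^2}\,a(v)e^{-2\lambda\|v-t\|^2}.$$
So $U$ and $V$ are i.i.d. given $T$. Since $W_{2\lambda}$ is a function of $(T,V)$,
$$D(\lambda)=\mathbb E\operatorname{Var}(U|T)=\mathbb E\operatorname{Var}(U|T,V)\le G(2\lambda).\qquad■$$

#### A.1.2 A Lower Bound on the Cost

**Lemma 9** $J(4\lambda)\le\Phi(\lambda)$.

**Proof** The argument applies to any finitely supported distribution on $\mathbb R^d$, so by rescaling we may take $\lambda=1/4$. We use the representation of the Gaussian kernel by entire functions (Bargmann, 1961). For $z\in\mathbb C^d$, let
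$$F(z)=\sum_ua(u)\exp\Big(\frac12\sum_kz_ku_k-\frac14\|u\|^2\Big).$$
For $u$ in the support of $\mu$, we have $F(u)=e^{\|u\|^2/4}\psi(u)$.

Let $\zeta=\xi+i\xi'$, where $\xi'$ is an independent copy of $\xi$, and let $\gamma$ be its distribution. Since
$$\mathbb E\exp\Big(\tfrac12\langle\xi,u+v\rangle+\tfrac i2\langle\xi',u-v\rangle\Big)=e^{\langle u,v\rangle/2},$$
we get $\mathbb E|F(\zeta)|^2=\sum_{u,v}\Pi_{1/4}(u,v)=1$. Using the probability measure $|F|^2\gamma$ as a reference,
$$J(1)=I(U;U+\zeta)\le\tfrac12\mathbb E\|U\|^2-2\,\mathbb E\log|F(U+\zeta)|.$$

The distribution of $\zeta$ is invariant under multiplication by $e^{i\phi}$, and $w\mapsto\log|F(u+w\zeta)|$ is subharmonic on $\mathbb C$. Averaging over $\phi$ gives $\mathbb E\log|F(u+\zeta)|\ge\log F(u)$. Thus $J(1)\le-2\mu\log\psi$, and (8) concludes the proof. ■

#### A.1.3 An Upper Bound on the Cost

As in Zadik (2026), we couple $U$ with a second draw from the posterior. Data processing bounds their mutual information by $J(s)$. We need the following improvement.

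**Lemma 10** *Let $s>0$, $g_1=G(s)-G(4s)$ and $g_3=G(3s)-G(4s)$. If $\tilde U$ is a conditionally independent copy of $U$ given $W_s$, then*
$$I(U;\tilde U)\le J(s)-s\Big(\frac{G(4s)}2+\frac{g_1}8-g_3\Big).$$

**Proof** Write $W=W_s$, and let $W'$ be an observation of $U$ with parameter $3s$ and independent noise. Put
$$m=\mathbb E[U|W],\qquad M=\mathbb E[U|W'],\qquad M^*=\mathbb E[U|W,W'].$$
Then $\mathbb E\|M^*-m\|^2=g_1$ and $\mathbb E\|M^*-M\|^2=g_3$.

Let $(\tilde U,\tilde M)$ be a conditionally independent copy of $(U,M)$ given $W$. By the chain rule,
$$I(U;\tilde U)=J(s)-I(\tilde U;W|U).$$
Given $(U,\tilde U)$, the pair $(M,\tilde M)$ is independent of $W$. So $I(\tilde U;W|U)$ is the mean divergence of the distribution of $W$ given $(U,\tilde U,M,\tilde M)$ from $\mathcal N(U,s^{-1}\mathrm{Id})$. Duality, applied to the function $w\mapsto s\langle w-U,A\rangle$, gives
$$I(\tilde U;W|U)\ge s\,\mathbb E\Big[\langle W-U,A\rangle-\frac{\|A\|^2}2\Big],\qquad A:=\tilde U-\frac{M+\tilde M}2.\tag{10}$$

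We first bound the linear term. The vector $W-U$ is centered given $(U,M)$, and $W-\tilde U$ is centered given $(\tilde U,\tilde M)$. Therefore
$$\begin{aligned}
\mathbb E\langle W-U,A\rangle&=\mathbb E\langle\tilde U-U,\tilde U-\tilde M/2\rangle=\mathbb E\langle U-m,U-M/2\rangle\\
&=G(s)-\tfrac12\mathbb E\langle M^*-m,M\rangle\ \ge\ G(s)-\tfrac12g_1-\tfrac12\sqrt{g_1g_3}.
\end{aligned}$$
The last step uses $M=M^*-(M^*-M)$ and the Cauchy-Schwarz inequality.

For the quadratic term, put $\Delta=U-M$ and $\tilde\Delta=\tilde U-\tilde M$, so that
$$A=\tfrac12(\tilde U-U)+\tfrac12(\Delta+\tilde\Delta).$$
Exchanging the two copies changes the sign of the first summand only, so the summands are orthogonal in mean. Also $\mathbb E[\Delta|W]=\mathbb E[M^*-M|W]$. Hence
$$\mathbb E\|A\|^2=\tfrac12G(s)+\tfrac12G(3s)+\tfrac12\mathbb E\|\mathbb E[\Delta|W]\|^2\le G(s)-\tfrac12g_1+g_3.$$

The expectation in (10) is thus at least $\frac12G(s)-\frac14g_1-\frac12g_3-\frac12\sqrt{g_1g_3}$. To finish, use $\frac12\sqrt{g_1g_3}\le\frac18g_1+\frac12g_3$ and $G(s)=G(4s)+g_1$. ■

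#### A.1.4 Subtracting the Two Bounds

Take $s=16\lambda$. The coupling of Lemma 10 satisfies
$$\lambda\mathbb E\|U-\tilde U\|^2=2\lambda G(s)=2\lambda G(4s)+sg_1/8.$$
By (8),
$$\Phi(\lambda)\le J(s)+(2\lambda-s/2)\,G(4s)+sg_3.$$
On the other hand, Lemma 9 and the monotonicity of $G$ give
$$\Phi(s)\ge J(4s)=J(s)+\frac12\int_s^{4s}G\ \ge\ J(s)+\frac{3s}2G(4s)+sg_3.$$
So $\Phi(s)-\Phi(\lambda)\ge2(s-\lambda)G(4s)$. With (9) and Lemma 8, we obtain
$$G(64\lambda)\le D(\lambda)\le G(2\lambda).\tag{11}$$

#### A.1.5 From Gaussian Observations to Samples

We exchange observations one at a time, as in the comparison of channels of Körner and Marton (1977). Let $B(k,t)=\mathbb E\operatorname{Var}(U|S_k,W_t)$. Let $m$ and $\Sigma$ be the posterior mean and covariance given $(S_k,W_t)$, and put $v(k,t)=\mathbb E\|\Sigma\|_{HS}^2$.

A further observation $(X,Y)$ moves the posterior mean by $Y\Sigma(\cdot,X)/(1+Ym(X))$. Consequently
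$$B(k,t)-B(k+1,t)=\mathbb E\frac{\|\Sigma(\cdot,X)\|^2}{1-m(X)^2}\in\Big[v(k,t);\ \frac43v(k,t)\Big].\tag{12}$$

**Lower bound.** The eigenvalues $\sigma_i$ of $\Sigma$ are at most $1/4$. Given a further Gaussian observation with parameter $2$, the best affine estimator reduces the variance by
$$\sum_i\frac{2\sigma_i^2}{1+2\sigma_i}\ge\frac43\|\Sigma\|_{HS}^2.$$
So $B(k+1,t)\ge B(k,t+2)$. Iterating and using (11), we get $B(n,0)\ge G(2n)\ge D(n)$.

**Upper bound.** By Section B.1, applied conditionally on $S_k$, we have $\partial_tB(k,t)=-v(k,t)$. For $0\le\tau\le n/2$, let
$$H(\tau)=\sum_{k\ge0}e^{-\tau}\frac{\tau^k}{k!}B(k,n/2-\tau).$$
As $B$ and $v$ are bounded, we may differentiate term by term. With $t=n/2-\tau$, (12) gives
$$H'(\tau)=\sum_{k\ge0}e^{-\tau}\frac{\tau^k}{k!}\big[B(k+1,t)-B(k,t)+v(k,t)\big]\le0.$$
A Poisson variable of mean $n/2$ exceeds $n$ with probability at most $2^{-n}e^{n/2}\le e^{-n/6}$. Since $B(k,0)$ is nonincreasing and $n/2\ge64\lambda$,
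$$(1-e^{-n/6})B(n,0)\le H(n/2)\le H(0)=G(n/2)\le D(\lambda).\qquad■$$

### A.2 Proof of Theorem 3

Put $r(P)=\mathbb E_{P^n}R_P(\hat g)$ and $\kappa=\alpha N/(32b^2)$. Taking $t=1$ and $t'=-1$ in (6) shows that $\alpha\le1/4$, so $\kappa\le N/128$. We identify distributions on $\mathcal Z$ with their densities with respect to $P_0$.

#### A.2.1 Reduction to a Perturbed Sample

We look for an estimator such that
$$\mathbb E_QR_P(\tilde g)\le r(P)+e^{-N/64}+K(Q,P^N)/\kappa\tag{13}$$
for all $P\in\mathcal P$ and all distributions $Q$ on $\mathcal Z^N$ with $K(Q,P^N)<\infty$. By duality, (13) implies
$$\mathbb E_{P^N}e^{\kappa(R_P(\tilde g)-r(P))}\le\exp(\kappa e^{-N/64})\le2,$$
and Markov's inequality then gives the theorem.

By Lemma 13, it suffices to satisfy (13) on average for each finitely supported random pair $\theta=(P,Q)$. Fix the distribution of $\theta$.

Given $\theta$, let $(Z_1,\dots,Z_N)\sim Q$ and $S_i=(Z_1,\dots,Z_i)$. Let $p$ be the density of $P$, and let $q_i$ be the density of $Z_{i+1}$ given $(\theta,S_i)$. By the chain rule and the inequality $h^2\le K$,
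$$\sum_{i<N}\mathbb Eh^2(p,q_i)\le\mathbb EK(Q,P^N).\tag{14}$$

Now introduce a virtual sample $Z_1',Z_2',\dots$. Given $(\theta,S_N)$, its terms are independent. Each is drawn from $P$ with probability $1/4$ and is left blank otherwise. Let $S'_j$ denote its first $j$ terms, and let $\mathcal R(i,j)$ be the minimum of $\mathbb ER_P(g)$ over estimators based on $(S_i,S_j')$. We must bound $\mathcal R(N,0)$.

#### A.2.2 Two Inequalities

Fix a prediction function $g_0$. For a density $\sigma$, put $\Gamma(\sigma)=R_\sigma(g_0)-\inf_gR_\sigma(g)$.

**Lemma 11** *For all densities $\sigma$ and $\sigma'$, we have $\Gamma(\sigma)\le2\Gamma(\sigma')+h^2(\sigma,\sigma')/\alpha$.*

**Proof** Given $g$, let $\phi(x,y)=L(g_0(x),y)-L\big(\frac{g_0(x)+g(x)}2,y\big)$. Then $|\phi|\le|g-g_0|/2\le1$ and $\sigma'\phi\le\Gamma(\sigma')$. By (6),
$$\sigma\phi\ge\tfrac12\big(R_\sigma(g_0)-R_\sigma(g)\big)+4\alpha\,\sigma\phi^2.$$
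Write $\sigma-\sigma'=2\sqrt\sigma(\sqrt\sigma-\sqrt{\sigma'})-(\sqrt\sigma-\sqrt{\sigma'})^2$. With $h=h(\sigma,\sigma')$, this gives
$$\sigma\phi-\sigma'\phi\le2h\sqrt{\sigma\phi^2}+h^2\le4\alpha\,\sigma\phi^2+\frac{h^2}{2\alpha},$$
where we used $\alpha\le1/4$. Combine the inequalities and take the supremum over $g$. ■

On $[1/b;b]\times[0;\infty)$, define the convex functions
$$\varphi_1(x,y)=(\sqrt x-\sqrt y)^2,\qquad\varphi_2(x,y)=(x-y)_+^2,\qquad\varphi=8b^2\varphi_1+2b\varphi_2.$$
Since $\varphi_2\le4b\varphi_1$, we have $0\le\varphi\le16b^2\varphi_1$.

**Lemma 12** *Let $(x^*,y^*)$ be a random point of this domain with mean $(x,y)$. If $y<x/2$, then*
$$\mathbb E(\sqrt{x^*}-\sqrt x)^2\le\mathbb E\varphi(x^*,y^*)-\varphi(x,y).$$

**Proof** Let $\rho=y/x$ and $d_k=\mathbb E\varphi_k(x^*,y^*)-\varphi_k(x,y)$. Expanding the squares, and using $\mathbb E(x^*-y^*)_+\ge x-y>0$, we find
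$$\mathbb E(\sqrt{y^*}-\sqrt{\rho x^*})^2=\sqrt\rho\,d_1\le d_1,\qquad\mathbb E\big((x^*-y^*)_+-(x-y)\big)^2\le d_2.$$
Moreover,
$$(1-\rho)(x^*-x)=\big[(x^*-y^*)_+-(x-y)\big]+\big[\min(x^*,y^*)-\rho x^*\big].$$
The last bracket is at most $2\sqrt b\,|\sqrt{y^*}-\sqrt{\rho x^*}|$ in absolute value. Hence $\frac14\mathbb E(x^*-x)^2\le2d_2+8bd_1$. Finally, $(\sqrt{x^*}-\sqrt x)^2\le\frac b4(x^*-x)^2$. ■

#### A.2.3 Exchanging One Observation

Fix $i<N$ and $j\ge0$, and let $\nu$ be the posterior of $\theta$ given $(S_i,S'_j)$. Put $\bar p=\nu p$ and $\bar q=\nu q_i$, and define
$$\Psi(i,j)=\mathbb E\int\varphi(\bar p(z),\bar q(z))\,dP_0(z).$$
For fixed $i$, the pair $(\bar p(z),\bar q(z))$ is a martingale in $j$. By Jensen's inequality, $\Psi(i,j)$ is nondecreasing in $j$ and
$$0\le\Psi(i,j)\le16b^2\,\mathbb Eh^2(p,q_i).\tag{15}$$
We claim that
$$\mathcal R(i+1,j)\le\mathcal R(i,j+1)+\frac{\Psi(i,j+1)-\Psi(i,j)}\alpha.\tag{16}$$

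Let $g_0$ minimize $R_{\bar p}$, so that $\Gamma(\bar p)=0$. If the point $z$ is seen as the next virtual observation, or as the next actual one, the posterior mean of $p$ becomes respectively
$$p^z=\frac{\nu[p(z)\,p]}{\bar p(z)}\qquad\text{or}\qquad q^z=\frac{\nu[q_i(z)\,p]}{\bar q(z)}.$$
When $\bar q(z)=0$, set $q^z=\bar p$. The corresponding decreases of the Bayes risk are
$$\begin{aligned}
\mathcal R(i,j)-\mathcal R(i,j+1)&=\tfrac14\,\mathbb E\int\bar p(z)\,\Gamma(p^z)\,dP_0(z),\\
\mathcal R(i,j)-\mathcal R(i+1,j)&=\mathbb E\int\bar q(z)\,\Gamma(q^z)\,dP_0(z).
\end{aligned}\tag{17}$$

Fix $z$, and write $(x,y)=(\bar p(z),\bar q(z))$. Let $(x^*,y^*)$ be the value of this pair after one more non-blank virtual observation $z'$. Let $\mathbb E'$ denote expectation over $z'\sim\bar p$, and put
$$d(z)=\mathbb E'\varphi(x^*,y^*)-\varphi(x,y).$$
Then $\Psi(i,j+1)-\Psi(i,j)=\frac14\mathbb E\int d(z)\,dP_0(z)$.

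The key point is that Bayes' rule exchanges the roles of $z$ and $z'$:
$$x\,p^z(z')=\bar p(z')\,x^*,\qquad y\,q^z(z')=\bar p(z')\,y^*.$$
It follows that
$$\sqrt{xy}\,h^2(p^z,q^z)=\mathbb E'\varphi_1(x^*,y^*)-\varphi_1(x,y),\qquad x\,h^2(p^z,\bar p)=\mathbb E'(\sqrt{x^*}-\sqrt x)^2.$$

If $y\ge x/2$, apply Lemma 11 to $(p^z,q^z)$, and use the first identity with $x\le2y$ and $x\le\sqrt{2xy}$. If $y<x/2$, apply Lemma 11 to $(p^z,\bar p)$, and use the second identity with Lemma 12. In both cases,
$$x\,\Gamma(p^z)\le4y\,\Gamma(q^z)+d(z)/\alpha.$$
Integrating, dividing by $4$ and using (17) proves (16).

#### A.2.4 Chaining the Exchanges

For $\ell\le N$, summing (16) over $i+j+1=\ell$ gives
$$\mathcal R(N,0)\le\mathcal R(\ell,0)\le\mathcal R(0,\ell)+\frac1\alpha\sum_{i<\ell}\big[\Psi(i,\ell-i)-\Psi(i,\ell-i-1)\big].$$

If $\ell>N/2$, then $n<\ell/8$. By Chernoff's bound, $S'_\ell$ contains fewer than $n$ non-blank terms with probability at most $e^{-\ell/32}\le e^{-N/64}$. Applying $\hat g$ to the first $n$ non-blank terms shows that
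$$\mathcal R(0,\ell)\le\mathbb Er(P)+e^{-N/64}.$$

Now average over the integers $\ell\in(N/2;N]$, of which there are at least $N/2$. For each $i$, the increments of $\Psi(i,\cdot)$ telescope. By (15) and (14),
$$\mathcal R(N,0)\le\mathbb Er(P)+e^{-N/64}+\frac{32b^2}{\alpha N}\,\mathbb EK(Q,P^N).$$
This is the averaged form of (13). ■

### A.3 Proof of Theorem 4

Under (1), every prior on $\mathcal F$ satisfies $\mu r\ge B_\mu(n)\ge D_\mu(n)$. With (7), this proves (i).

Under the assumptions of (ii), Theorem 2 and (7) give $B_\mu(n)\le\mu r/(1-e^{-n/6})$ for every prior on $\mathcal F$. Lemma 13 yields one estimator that works for all $f\in\mathcal F$.

For (iii), let $k=\lfloor n/16\rfloor$, so that $k\ge128\lambda$. Squared errors are at most $9/4$. So (ii) provides an estimator on $k$ observations whose risk is at most
$$r+\tfrac94e^{-k/6}\le r+100/n.$$
The distributions $P_f$ have densities $1+yf(x)$ with respect to $P_0$, the distribution corresponding to $f=0$. They therefore form a $2$-regular model. Apply Theorem 3 with $L(t,y)=(t-y)^2/4$ and $\alpha=1/16$. With probability at least $1-\beta$,
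$$\|\tilde g-f\|^2\le r(f)+\frac{100+8192\log(2/\beta)}n\le r(f)+\frac{10^4\log(2/\beta)}n.\qquad■$$

## Appendix B. Additional Material

### B.1 Standard Identities

By *duality* we mean the inequality $\rho\phi\le\log\pi e^\phi+K(\rho,\pi)$ for $\rho$-integrable $\phi$. For bounded $\phi$, equality holds when $\rho$ is proportional to $e^\phi\pi$. We also use $h^2\le K$, and the bound $I(U;W)\le\mathbb EK(P_{W|U},Q)$ for any reference distribution $Q$.

For a finitely supported $U$ in $\mathbb R^d$, the function $G$ is continuous on $[0;\infty)$, and for $t>0$
$$J(t)=\frac12\int_0^tG,\qquad G'(t)=-\mathbb E\|\operatorname{Cov}(U|W_t)\|_{HS}^2.$$
See Guo et al. (2005) for the first identity and Payaró and Palomar (2009) for the second.

### B.2 A Minimax Lemma

This is a standard form of the minimax theorem (Fan, 1953). View the estimators on $n$ observations as the functions bounded by $1$ in $L_2(P_0^n\otimes P_{0,X})$, where $P_{0,X}$ is the input marginal of $P_0$.

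**Lemma 13** *Let $(\phi_\theta)$ be a family of convex, norm-continuous real functions on this set. If every finite convex combination of them is nonpositive at some estimator, then all of them are nonpositive at one estimator.*

**Proof** The sets $\{\phi_\theta\le\varepsilon\}$, for $\varepsilon>0$, are bounded, closed and convex, hence weakly compact. It suffices to check the finite intersection property.

Suppose that no $g$ satisfies $\phi_{\theta_i}(g)\le\varepsilon$ for all $i\le k$. The convex set $\{x\in\mathbb R^k:\exists g\ \forall i,\ x_i\ge\phi_{\theta_i}(g)\}$ is then disjoint from $(-\infty;\varepsilon)^k$. Separation gives a probability vector $w$ with $\sum_iw_i\phi_{\theta_i}\ge\varepsilon$ everywhere, a contradiction. ■

In both of our applications, convexity follows from that of the loss, and continuity follows from dominated convergence.

### B.3 The Need for Regularity

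Let $n\ge6$, $m\ge5N$ and $\mathcal X=\{1,\dots,m\}\cup\{-1;+1\}^m$, with the loss $(t-y)^2/4$. For $s\in\{-1;+1\}^m$, define $P_s$ as follows. With probability $3/n$, $(X,Y)=(s,1)$. Otherwise $X$ is uniform on $\{1,\dots,m\}$ and $Y=s_X$.

Consider the estimator that uses $s$ when it appears among $n$ observations and predicts $0$ otherwise. Its expected risk $r(P_s)$ is at most $e^{-3}/4$.

Among $N$ observations, $s$ is absent with probability at least $e^{-6N/n}$. Given this event, and for uniform $s$, any estimator $\tilde g$ has mean risk at least $\frac14(1-3/n)(1-N/m)\ge1/10$. By Jensen's inequality, the bounds $\mathbb Ee^{\kappa(R_{P_s}(\tilde g)-r(P_s))}\le2$ for all $s$ force $\kappa\le CN/n$. A deviation term of order $\log(2/\beta)/N$ would give these bounds with $\kappa$ of order $N$, so it is impossible for large $n$.
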